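# Selection without a game: near a stable population cycle, survival differences can imitate any payoff functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the age structured replicator dynamics of Argasinski and Broom, growth is limited by a logistic factor which multiplies the births of all strategies alike. We ask what selection can do when the game is removed, so that all vital rates are constant and this factor is the only interaction. At equilibrium, selection favours the largest net reproductive number. We show that near a cycle it can approximate any selection dynamics. Take any life table for which the ODE model has a hyperbolic stable periodic orbit, and any $C^1$ payoff functions for $w$ strategies. If further age classes may be added, then there are $w$ life tables arbitrarily close to the given one whose frequencies follow the replicator dynamics of these payoffs. This holds on a locally attracting invariant manifold, on a slow timescale, and up to an arbitrarily small $C^1$ error. The life tables have identical fertilities and equal net reproductive numbers. We also prove that the required cycles exist. Consequently the logistic factor alone can maintain any number of strategies, produce cyclic replacement, or select the smallest net reproductive number.

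## 1 Introduction

Life history theory usually ranks strategies by a single number. Evolutionary game theory allows for coexistence and cyclic replacement, which no ranking can describe. The model of Argasinski and Broom (2021) contains both viewpoints. Each strategy has an age structure, a game determines its vital rates, and a strategically neutral logistic factor limits recruitment.

Here we ask how much of game theory remains in that model when the game is taken out. Which selection dynamics can be produced by fixed life tables that interact only through the total number of individuals?

### 1.1 The classical approach to neutral density dependence

There are $w$ strategies, indexed by subscripts, and age classes $0,\dots,m$, indexed by superscripts. Measured in units of the carrying capacity, the numbers of individuals satisfy

$$\dot n_j^0=(1-n)\sum_{i=0}^m f_j^in_j^i-n_j^0,\qquad \dot n_j^i=s_j^{i-1}n_j^{i-1}-n_j^i\quad(1\le i\le m),\tag{1}$$

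where $n=\sum_{i,j}n_j^i$. Throughout, the fertilities $f_j^i\ge0$ and the survivals $s_j^i\in(0,1]$, $i<m$, are constants. In terms of $n$, the strategy frequencies $p_j$ and the age structures $a_j$ of the strategies, (1) is the system $S_a$ of Argasinski and Broom (2021).

Define the survivorship, the net maternity and the net reproductive number by

$$l_j^i=s_j^0\cdots s_j^{i-1},\qquad \varphi_j^i=f_j^il_j^i,\qquad R_j=\sum_i\varphi_j^i .$$

A resident at equilibrium satisfies $(1-n)R=1$, and a rare strategy spreads exactly when its $R$ is larger. This is the optimization principle of Mylius and Diekmann (1995). Argasinski and Broom (2013) recovered it for the logistic model without ageing, and left the age structured case open.

### 1.2 The classical approach to fluctuating populations

Fluctuations are known to break such principles. They allow several consumers to coexist on one resource (Armstrong and McGehee 1980). Related effects occur under density regulation in discrete time (Hartig et al. 2014, Rudnicki 2017), and Greenman et al. (2005) study evolution in oscillating age structured populations. These works exhibit particular outcomes, but do not determine the range of possible selection dynamics.

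Smale (1976) showed that competition can produce arbitrary dynamics. His construction chooses the interaction functions freely, whereas in (1) the interaction is fixed and is the same for everyone. John and Müller (2022) derive a replicator equation for age structured populations under weak selection, with frequency dependent payoffs assumed from the start. We obtain a conclusion of Smale's type with no such payoffs, and we obtain it near every stable cycle of (1).

Two ingredients are borrowed. Selection gradients based on periodic reproductive values are standard (see Lion and Gandon 2022). Realizing arbitrary Taylor polynomials on an invariant manifold is an idea used by Poláčik (1991) for parabolic equations. The main new step is Proposition 2, which extracts the necessary freedom from the high harmonics of an arbitrary stable cycle.

## 2 The paper structure

Section 3 states the main theorem, deduces it from two propositions and gives examples. Appendix A constructs stable cycles. Appendix B derives the slow selection dynamics. Appendices C and D show that the payoffs in these dynamics can be prescribed.

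## 3 Results

### 3.1 Presenting the model in terms of life tables

Put $x_j^i=n_j^i/l_j^i$ and $\rho=1-n$. Then (1) becomes

$$\dot x_j=L(\rho,\varphi_j)x_j,\qquad \rho=1-\sum_j l_j\cdot x_j,\tag{2}$$

where

$$(L(\rho,\varphi)x)^0=\rho\,\varphi\cdot x-x^0,\qquad (L(\rho,\varphi)x)^i=x^{i-1}-x^i\quad (i\geq 1).$$

Thus $\varphi_j$ determines how a strategy responds to crowding, and $l_j$ determines how it contributes to crowding.

We call $(\varphi,l)$ a *life table*. Sequences are extended by zeros, and distances between life tables are measured in the $\ell^1$ norm.

A *stable cycle* of a life table is a nonconstant periodic solution of (2) for one strategy, with $x>0$ and $\rho>0$, whose Floquet multiplier $1$ is algebraically simple and whose other multipliers lie inside the unit circle. Its period is denoted by $T$. Appending classes with $\varphi^i=l^i=0$ to (2) only adds multipliers $e^{-T}$. A stable cycle therefore persists under small changes of the life table, including changes in finitely many added classes.

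### 3.2 The imitation of arbitrary payoffs

Let $\Delta$ be the simplex of strategy frequencies. For payoff functions $u_j$ write $\bar u(p)=\sum_jp_ju_j(p)$.

**Theorem 1.** *Let $(\varphi,l)$ be a life table with a stable cycle. Let $w\ge2$, $u_1,\dots,u_w\in C^1(\Delta)$ and $\varepsilon>0$. Then, after adding finitely many age classes, for every sufficiently small $\delta>0$ there are $w$ life tables with the following properties.*

*(a) They lie within $\varepsilon$ of $(\varphi,l)$, and they have the same fertilities $f^i$.*

*(b) Their net reproductive numbers are equal. Alternatively, these numbers can be put in any prescribed order.*

*(c) In the coordinates $(p,a_1,\dots,a_w,n)$, system (1) has a Poincaré return map with an invariant graph $\mathcal M$ over the whole of $\Delta$. This graph attracts a neighbourhood of itself exponentially.*

*(d) On $\mathcal M$ the return map is*

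$$p_j'=p_j\Big(1+\delta\,\big[u_j(p)-\bar u(p)+e_j(p)\big]\Big),\qquad \|e_j\|_{C^1(\Delta)}<\varepsilon .\tag{3}$$

Up to the error $e_j$, formula (3) is an Euler step of the replicator equation $\dot p_j=p_j(u_j-\bar u)$. So for bounded $t$, the frequencies after $\lfloor t/\delta\rfloor$ cycles are within $O(\varepsilon+\delta)$ of its solution at time $t$. Matrix games and multiplayer games are special cases.

The hypothesis of Theorem 1 can be met with $R$ arbitrarily close to $1$ (see Appendix A for the proof).

**Theorem 2.** *Let $M$ be a sufficiently large multiple of $4$. Take $7M/4$ age classes, each with $l^i=1$, and let $M-1$ be the only fertile class. This life table has a stable cycle for all $R$ in an open interval whose left endpoint is $1+(7\pi^3+o(1))/M$.*

### 3.3 The payoffs generated by a cycle

Along a stable cycle, consider the linear system $\dot x=L(\rho(t),\varphi)x$. The classes up to the last fertile one form an irreducible cooperative system with a positive periodic solution. Later classes contribute multipliers $e^{-T}$. By the Perron–Frobenius theorem, $1$ is a simple multiplier of the linear system and all others lie inside the unit circle.

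Hence the adjoint equation $\dot v=-L^{\top}v$ has a periodic solution $v\ge0$, unique up to scale. This is the reproductive value. It satisfies $v^0>0$, and $v\cdot x$ is constant. For a change $\beta$ of net maternity define

$$H(\beta;l)=\frac1{v\cdot x}\int_0^T\rho(t)\,v^0(t)\;\beta\cdot x(t)\,dt .\tag{4}$$

This is linear in $\beta$, and it depends smoothly on $l$ through the cycle. The next statement, proved in Appendix B, shows that $H$ acts as a payoff.

**Proposition 1.** *Let $(\varphi,l)$ have a stable cycle, fix vectors $\alpha_1,\dots,\alpha_w$, and let $\eta>0$ be small. Given any vectors $\beta_j,\gamma_j$, put*

$$\varphi_j=\varphi+\delta\beta_j,\qquad l_j=l+\eta\alpha_j+\delta\gamma_j .$$

*For small $\delta$, system (2) has a return map with an exponentially attracting invariant graph over $q\in\Delta$, on which*

$$q_j'=q_j\Big(1+\delta\,[H_j(q)-\bar H(q)]+O(\delta^2)\Big),\qquad H_j(q)=H\Big(\beta_j;\ l+\eta\sum_kq_k\alpha_k\Big).$$

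*The strategy frequencies there are $p_j=q_jh_j(q)$, with $h_j=1+O(\eta)+O(\delta)$. The remainders are bounded in $C^2$, and the term $O(\eta)$ does not depend on the $\beta_j$ or $\gamma_j$.*

At an equilibrium all $x^i$ are equal, so the analogue of (4) is a multiple of $\sum_i\beta^i$, the change in $R$. On a cycle, changes that preserve $R$ already give every Taylor polynomial (Appendices C and D).

**Proposition 2.** *Let $w,N\ge1$. Arbitrarily close to any life table with a stable cycle there is a life table $(\varphi,l)$ with a stable cycle, together with ages $m_1<m_2$ and vectors $\alpha_1,\dots,\alpha_w$, such that the following hold.*

*(i) The age classes are $0,\dots,m_2$, and $l$ is positive and strictly decreasing on them. We have $\varphi^i>0$ for $1\le i\le m_1$ and $\varphi^i=0$ for $i>m_1$. Each $\alpha_j$ is supported in $m_1<i\le m_2$.*

*(ii) For every polynomial $U$ on $\mathbb R^w$ of degree at most $N$ there is a vector $\beta$, supported in $1\le i\le m_1$ and with $\sum_i\beta^i=0$, such that*

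$$H\Big(\beta;\ l+\sum_jq_j\alpha_j\Big)=U(q)+O(|q|^{N+1})\qquad(q\to0).$$

**Proof of Theorem 1.** Approximate the $u_j$ in $C^1$ by polynomials $U_j=\sum_{|\nu|\le N}U_{j\nu}q^\nu$. Take the life table given by Proposition 2, and let $\beta_{(\nu)}$ realize the monomial $q^\nu$. Put

$$\beta_j=\sum_\nu U_{j\nu}\,\eta^{-|\nu|}\beta_{(\nu)} .$$

Taylor's formula gives $H_j=U_j+O(\eta)$ in $C^1(\Delta)$.

Let $f^i=\varphi^i/l^i$. Put $\gamma_j^i=\beta_j^i/f^i$ for $1\le i\le m_1$, and $\gamma_j^i=0$ otherwise. Choose first $\eta$ and then $\delta$ small. Then $l_j=l+\eta\alpha_j+\delta\gamma_j$ is positive and decreasing with $l_j^0=1$, so it is a survivorship.

Since $f^i\alpha_j^i=0$, the common fertilities give $f^il_j^i=\varphi^i+\delta\beta_j^i$. Since $\sum_i\beta_j^i=0$, all $R_j$ are equal. Any other order is obtained by adding to the entries $\beta_j^1$ suitably ordered numbers, small enough that the $H_j$ change by $O(\eta)$.

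Now apply Proposition 1. The map $q\mapsto p$ preserves the faces of $\Delta$ and is $C^2$-close to the identity, so it is a diffeomorphism of $\Delta$. We have

$$\frac{p_j'}{p_j}=\frac{q_j'}{q_j}\,\frac{h_j(q')}{h_j(q)},$$

and the last factor is $1+\delta\,O(\|h_j-1\|_{C^2})$ in $C^1$. This gives (3). ∎

### 3.4 Three examples

**Corollary.** *Arbitrarily close to any life table with a stable cycle, and allowing added age classes, each of the following occurs among strategies with identical fertilities.*

1. *Any given number of strategies coexist on a hyperbolic stable periodic orbit.*
2. *The strategy with the strictly smallest $R$ eliminates all the others, from every state in the basin of $\mathcal M$ in which it is present.*
3. *In pairwise contests starting in the basin of $\mathcal M$, strategy 2 eliminates 1, strategy 3 eliminates 2, and strategy 1 eliminates 3.*

**Proof.** For 1, take $u_j=-p_j$. The barycentre is a hyperbolic sink of the replicator equation, so (3) has a hyperbolic attracting fixed point near it.

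For 2, take $u_1=1$ and $u_j=0$ for $j>1$, with $R_1$ smallest. On $\mathcal M$ each ratio $p_j/p_1$, $j>1$, is multiplied in every cycle by a factor uniformly below $1$. By continuity the same holds near $\mathcal M$.

For 3, take $u=(p_3-p_2,\ p_1-p_3,\ p_2-p_1)$. On each edge of $\Delta$ the payoffs of the two strategies present differ by $1$, so the previous argument applies. ∎

## 4 Discussion

The logistic factor treats all newborns alike, and at equilibrium it transmits a single number. On a cycle it transmits a periodic function with infinitely many harmonics. The survivorships present in the population shape these harmonics, and each maternity schedule responds to them in its own way.

In our construction the frequency dependence comes, to leading order, from the vectors $\alpha_j$. These alter survival only after reproduction has ended. Such survival has no effect on the growth of a strategy in a given environment, but it changes the environment experienced by all strategies.

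Thus, in a cycling population, trajectories that fit a replicator equation need not indicate strategic encounters. Moreover, part 3 of the Corollary shows that no function of the life table can replace $R$ as a ranking that predicts all pairwise contests near a stable cycle, once added age classes are allowed.

The result has limits. The life tables are specially chosen, although the coexistence in part 1, being hyperbolic, survives all sufficiently small changes of the vital rates. Attraction is local, selection may be extremely slow, and the proof gives no bound on the number of added classes. We do not know whether Theorem 1 holds when the strategies share their survivals and differ only in fertility.

## Appendix A: The existence of stable cycles

We prove Theorem 2 using the Hopf theorem in the following form (Hassard et al. 1981). Suppose that a simple pair of eigenvalues crosses the imaginary axis transversally to the right as $\gamma$ increases through $\gamma_*$, and that all other eigenvalues have negative real part. Then there is a branch of cycles of amplitude $\epsilon$ with $\gamma=\gamma_*+\gamma_2\epsilon^2+O(\epsilon^3)$. If $\gamma_2>0$, the small cycles are stable in the sense of Section 3.1.

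Put $R=1+7\pi^3\gamma/M$ with $\frac12\le\gamma\le2$, and put $\nu=2\pi^2/M$. Write the birth rate $\rho\,\varphi\cdot x$ as its equilibrium value times $1+h$. For periodic solutions, (2) is equivalent to

$$Dh=-(Ph)(Fh),\qquad D=1-F+P,\tag{A1}$$

where the operators $F$ and $P$ multiply $e^{\lambda t}$ by

$$F(\lambda)=(1+\lambda)^{-M},\qquad P(\lambda)=\frac{4\pi^3\gamma}{M^2}\,\frac{1-(1+\lambda)^{-7M/4}}{\lambda}.$$

The characteristic polynomial of the equilibrium is $(1+\lambda)^{7M/4}D(\lambda)$.

**1) The spectrum.** Let $\lambda=\zeta/M\neq0$ with $\operatorname{Re}\zeta\ge0$. Then

$$|F|\le\Big(1+\frac{|\zeta|^2}{2M}\Big)^{-1},\qquad |P|\le \frac{8\pi^3\gamma}{M|\zeta|}.$$

So $D=0$ implies $|\zeta|^3\le8\pi^3\gamma(2+|\zeta|^2/M)$, which bounds $\zeta$ independently of $M$.

For bounded $\zeta$, the function $D$ is analytic in $1/M$ and tends to $1-e^{-\zeta}$. Its zeros there are therefore simple, one near each point $2\pi\mathrm ik$. At $\zeta=2\pi\mathrm ik+\nu\sigma$ we have, locally uniformly and with derivatives,

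$$F\to1,\qquad P/\nu\to\gamma A_k,\qquad D/\nu\to\sigma+k^2+\gamma A_k,\tag{A2}$$

where $A_0=7\pi/2$ and $A_k=(1-\mathrm i^k)/(\mathrm ik)$ for $k\ne0$. In particular $A_1=-1-\mathrm i$ and $A_2=-\mathrm i$.

The limiting zeros are $\sigma_k=-k^2-\gamma A_k$. They have negative real part for $k\ne\pm1$, while $\sigma_1=\gamma-1+\mathrm i\gamma$. For large $M$, the spectral hypotheses thus hold at some $\gamma_*$, and $\gamma_*\to1$.

**2) The direction of bifurcation.** Substitute

$$h=\epsilon(e^{\mathrm i\omega t}+e^{-\mathrm i\omega t})+\epsilon^2\big(h_0+h_2e^{2\mathrm i\omega t}+\bar h_2e^{-2\mathrm i\omega t}\big)+O(\epsilon^3)$$

into (A1). Let a subscript $k$ on $D,F,P$ denote the value at $\mathrm ik\omega$ at the bifurcation point. Comparing harmonics gives

$$D_0h_0=-2\operatorname{Re}(P_1\bar F_1),\qquad D_2h_2=-P_1F_1,$$

$$D(\mathrm i\omega)=-\epsilon^2\big[(P_0F_1+P_1)h_0+(P_2\bar F_1+\bar P_1F_2)h_2\big]+O(\epsilon^3).$$

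By (A2), $D_0/\nu\to A_0$ and $D_2/\nu\to4+\mathrm i$. Hence $h_0\to2/A_0$ and $h_2\to(5+3\mathrm i)/17$.

Divide the last displayed equation by $\nu$ and compare the terms of order $\epsilon^2$. Along the branch $\sigma$ is purely imaginary, so taking real parts in the limit gives

$$\gamma_2\to\operatorname{Re}\Big[(A_0+A_1)\frac2{A_0}+(A_2+\bar A_1)\frac{5+3\mathrm i}{17}\Big]=2-\frac4{7\pi}-\frac5{17}>0 .$$

This proves Theorem 2. ∎

## Appendix B: Derivation of the slow selection dynamics

We use the following persistence theorem (Fenichel 1971, Hirsch et al. 1977). Let $\mathcal P_\delta$ be a smooth family of local diffeomorphisms. Suppose that $\mathcal P_0$ has a compact boundaryless manifold of fixed points whose normal multipliers lie inside the unit circle. Then, for any $r$ and all small $|\delta|$, there is a unique nearby invariant manifold. It is $C^r$ jointly with $\delta$, and it attracts a neighbourhood exponentially.

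**1) Coordinates.** Write $|x|=\sum_ix^i$, and put

$$X=\sum_j|x_j|,\qquad q_j=|x_j|/X,\qquad y_j=x_j/|x_j| .$$

With $r_j=|L(\rho,\varphi_j)y_j|$ and $\bar r=\sum_jq_jr_j$, system (2) reads

$$\dot y_j=L(\rho,\varphi_j)y_j-r_jy_j,\qquad \dot q_j=q_j(r_j-\bar r),\qquad \dot X=\bar rX,$$

where $\rho=1-X\sum_jq_j\,l_j\cdot y_j$. To remove the boundary of $\Delta$, put $q_j=\sigma_j^2$ with $\sigma$ on the unit sphere, so that $\dot\sigma_j=\frac12\sigma_j(r_j-\bar r)$.

Choose a local section transverse to the given cycle, and use the condition that $\sum_jx_j$ lies in it to define the return map. For small $\eta$, each pair $(\varphi,\,l+\eta\sum_kq_k\alpha_k)$ has a stable cycle $x_q(t)$ starting on this section. Let $\Phi_q$ be the monodromy matrix of the corresponding linear system of Section 3.3.

**2) The invariant graph.** For $\delta=0$, the points

$$X=|x_q(0)|,\qquad y_1=\dots=y_w=y(q):=x_q(0)/|x_q(0)|$$

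form a sphere of fixed points. The set $y_1=\dots=y_w$ is invariant. On it $\sigma$ is constant and $\sum_jx_j$ solves the one-strategy equation, so the normal multipliers within this set lie inside the unit circle.

In the linearized equations for the differences $y_j-y_w$, the variation of $\rho$ cancels. Their multipliers are the eigenvalues of $\Phi_q$ other than $1$, and these also lie inside the unit circle.

The persistence theorem gives an invariant graph over the sphere. By uniqueness it is even in each $\sigma_j$. A $C^{2r}$ function that is even in a variable is a $C^r$ function of its square (Whitney 1943). So the graph is given by functions $X(q,\delta)$ and $y_j(q,\delta)$ of any required finite smoothness.

**3) The return map.** Follow one turn starting on the graph, with its actual function $\rho(t)$. Let $\Phi_j$ and $\Phi$ be the transition matrices over this turn for $L(\rho(t),\varphi_j)$ and $L(\rho(t),\varphi)$. Let $v$ be the reproductive value of the cycle $x_q$ at time $0$. Then $q_j'=q_jQ_j$, where

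$$Q_j=\frac X{X'}\;\frac{v\cdot\Phi_j\,y_j(q,\delta)}{v\cdot y_j(q',\delta)},$$

and $Q_j=1$ at $\delta=0$.

Differentiate $\log Q_j$ at $\delta=0$. The two terms containing $\partial_\delta y_j$ cancel, because $\Phi_q^\top v=v$. The terms coming from $X/X'$, from $\Phi$ and from $q'$ do not depend on $j$. By variation of constants, the remaining term is

$$\frac{v\cdot\partial_\delta(\Phi_j-\Phi)\,y(q)}{v\cdot y(q)}=H_j(q).$$

Since $\sum_jq_j'=1$, the common term equals $-\bar H(q)$.

Finally, $h_j=l_j\cdot y_j/\sum_kq_k\,l_k\cdot y_k$, which is $1+O(\eta)$ at $\delta=0$. This proves Proposition 1. ∎

## Appendix C: The harmonics of a cycle

Let $W$ be the Banach algebra of real $2\pi$-periodic functions $h=\sum_kh_ke^{\mathrm ik\theta}$ with norm $\sum_k|h_k|$. Write $\langle h\rangle=h_0$. The operator $Z_\omega=(1+\omega\partial_\theta)^{-1}$ multiplies $h_k$ by $z_k=(1+\mathrm ik\omega)^{-1}$. It is compact and depends smoothly on $\omega\ne0$, with

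$$\omega\,\partial_\omega z_k=-z_k(1-z_k).\tag{C1}$$

For a finite sequence $\alpha$ put $\hat\alpha(z)=\sum_i\alpha^iz^{i+1}$.

On a stable cycle let $\omega=2\pi/T$ and $\theta=\omega t$. Put $b=\rho\,\varphi\cdot x$ and $\psi=\rho v^0$, scaled so that $\langle\psi\rangle=1$. Then $x^i=Z_\omega^{i+1}b$ and $v^0=\hat\varphi(Z_{-\omega})\psi$. The following equations therefore hold with $g=0$:

$$b=\rho\,\hat\varphi(Z_\omega)b,\qquad\psi=\rho\,\hat\varphi(Z_{-\omega})\psi,\qquad\rho=1-\hat l(Z_\omega)b+g .\tag{C2}$$

Moreover,

$$H(\beta;l)=\frac T{v\cdot x}\,\big\langle\psi\,\hat\beta(Z_\omega)b\big\rangle .\tag{C3}$$

**Lemma 1.** *Near a stable cycle, with the phase fixed and $\langle\psi\rangle=1$, equations (C2) determine $(\omega,b,\psi)$ as a smooth function of small $g\in W$ and of any finitely many entries of $\varphi$ and $l$. At $g=0$, the derivatives $D_gb$ and $D_g\psi$ differ by compact operators from multiplication by the positive functions $\varphi\cdot x$ and $v^0$, respectively.*

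**Proof.** Fix the phase by requiring $b$ to be orthogonal to the $\theta$-derivative of the unperturbed $b$. The linearization in $(b,\omega)$ of this condition and the first equation is the identity plus a compact operator.

An element $(b',\omega')$ of its kernel gives a periodic solution $x'$ of

$$\omega\,\partial_\theta x'-Jx'=-\omega'\partial_\theta x,$$

where $J$ is the Jacobian of the one-strategy system. Since the multiplier $1$ is algebraically simple, $\omega'=0$ and $x'$ is a multiple of $\partial_\theta x$. The phase condition then gives $b'=0$. So the implicit function theorem applies.

Next consider the linear system

$$\psi-\rho\,\hat\varphi(Z_{-\omega})\psi+c=0,\qquad \langle\psi\rangle=1$$

for $(\psi,c)\in W\times\mathbb R$. Multiplying the first equation by $\hat\varphi(Z_\omega)b$ and averaging shows that $c=0$. At the cycle the homogeneous system has only the zero solution, by uniqueness of the periodic adjoint solution. Its operator is the identity plus a compact operator, so it is invertible there and nearby. Hence $\psi$ is smooth as well.

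Finally, differentiate (C2) in $g$. Apart from the two stated multiplication operators, every term contains a factor $Z_{\pm\omega}$ or has rank at most one. ∎

**Lemma 2.** *On a stable cycle with nonincreasing survivorship, $b_k\ne0$ for infinitely many $k$.*

**Proof.** For $k\ge1$,

$$\mathrm ik\omega\,\hat l(z_k)=1-\sum_i(l^i-l^{i+1})z_k^{i+1}.$$

The weights $l^i-l^{i+1}$ are nonnegative with sum $1$, and $|z_k|<1$. So the right side has positive real part, and $\hat l(z_k)$ is not real.

Suppose that $b$ is a trigonometric polynomial of degree $k$. The cycle is nonconstant, so $k\ge1$, and $\rho$ also has degree $k$. Degrees add in the product $b=\rho\,\hat\varphi(Z_\omega)b$, so $\hat\varphi(Z_\omega)b$ is a real constant $c$. Then $b_k=-c\,\hat l(z_k)b_k$, which makes $\hat l(z_k)$ real. This is a contradiction. ∎

For $k\ge1$ and $\lambda\in\mathbb C$, define

$$\Pi_k^\lambda h=\lambda h_ke^{\mathrm ik\theta}+\bar\lambda h_{-k}e^{-\mathrm ik\theta}.$$

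We call a family of operators $A(\omega)=\hat\alpha(Z_\omega)+\Pi_k^\lambda$ a *generalized schedule*.

**Lemma 3.** *Fix $\omega_0>0$ and integers $N,i_0\geq1$. Every generalized schedule $A$ can be approximated at $\omega_0$, in operator norm and together with its first $N$ derivatives, by operators $\hat\gamma(Z_\omega)$. Here $\gamma$ is a real finite sequence vanishing for $i<i_0$. If $A$ annihilates constants, we can also require $\sum_i\gamma^i=0$.*

**Proof.** Take a large $k_0\geq k$. Choose disjoint closed discs, symmetric under conjugation: a small one around each $z_r$ with $|r|\le k_0$, and one centred at $0$ whose interior contains all the other $z_r$.

Define $G=0$ on the central disc. On the discs around $z_k$ and $z_{-k}$ put $G=\hat\alpha+\lambda$ and $G=\hat\alpha+\bar\lambda$, respectively. On the remaining discs put $G=\hat\alpha$.

By Runge's theorem, $G(z)/z^{i_0+1}$ is a uniform limit of polynomials on these discs. By symmetry they can be taken real. Multiplying by $z^{i_0+1}$ gives polynomials $\hat\gamma\to G$. By Cauchy's estimates and (C1), the $\omega$-derivatives of $\hat\gamma(z_r)$ converge uniformly in $r$.

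The terms discarded for $|r|>k_0$ are $O(1/k_0)$, together with their $\omega$-derivatives, by (C1) and $\hat\alpha(0)=0$. This proves the approximation. If $A$ annihilates constants then $\hat\gamma(1)\to0$, and we subtract $\hat\gamma(1)z^{i_0+1}$. ∎

We use Lemma 3 as follows. In (C2), take $g=0$ and replace $\hat l(Z_\omega)$ by $\hat l(Z_\omega)+\sum_jq_jA_j(\omega)$, with generalized schedules $A_j$. The proof of Lemma 1 gives a solution that is smooth in $q$. For another generalized schedule $B$, consider the function $q\mapsto\langle\psi\,B(\omega)b\rangle$, which does not depend on the choice of phase.

By implicit differentiation, its Taylor coefficients at $q=0$ up to order $N$ depend continuously on the values and first $N$ derivatives of $A_j$ and $B$ at the unperturbed frequency. Therefore **linear independence of finitely many such Taylor polynomials is preserved when generalized schedules are replaced by sufficiently good approximations from Lemma 3.**

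## Appendix D: Derivation of arbitrary payoff functions

We prove Proposition 2. We take a family with as many independent Taylor polynomials as possible, and show that a missing polynomial could be supplied by one high harmonic.

**1) A maximal configuration.** Keep the given $\varphi$ fixed. A *configuration* consists of:

- a finite, nonnegative, nonincreasing sequence $l$ with $l^0=1$, lying in a prescribed open $\ell^1$ ball around the given survivorship;
- a stable cycle of $(\varphi,l)$;
- finite sequences $\alpha_1,\dots,\alpha_w$ with $\alpha_j^0=0$.

Its *observables* are the functions $q\mapsto\langle\psi\,\hat\beta(Z_\omega)b\rangle$, computed for the survivorship $l+\sum_jq_j\alpha_j$. Here $\beta$ is any finite sequence with $\beta^0=0$ and $\sum_i\beta^i=0$. Let $E_r$ be the space of their Taylor polynomials of order $r$ at $q=0$.

Choose a configuration that maximizes the bounded integer $\sum_{r=0}^N\dim E_r$. Small perturbations cannot decrease any of these dimensions. We may therefore assume that $l$ is positive and strictly decreasing up to an age beyond the supports of the $\alpha_j$.

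For $q$ in a small closed ball $Q$ around $0$, replacing $l$ by $l+\sum_jq_j\alpha_j$ then gives another maximal configuration. Its spaces $E_r(q)$ have constant dimension. They are spanned by the Taylor polynomials at $q$ of a fixed finite set of observables, which we call the *old* observables. In particular they vary continuously with $q$.

We claim that

$$\mu^r\in E_r\quad\text{for every linear form }\mu\text{ on }\mathbb R^w\text{ and every }1\le r\le N.\tag{D1}$$

Suppose that this fails for some $\mu$ and $r$. Shrink $Q$ so that $\mu^r\notin E_r(q)$ for all $q\in Q$.

**2) The choice of a harmonic.** Let $b_k(q)$ and $\psi_k(q)$ be the Fourier coefficients of the solution at $q$, and put

$$\tau_k=\max_{Q}\,|b_k|\,(|b_k|+|\psi_k|).$$

Let the maximum be attained at $q^{(k)}$. The solutions form a compact subset of $W\times W$, so $\tau_k\to0$. By Lemma 2 there is a sequence $k\to\infty$ along which $\tau_k>0$. We restrict to it, and assume that $q^{(k)}\to q^*$.

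For each $M$, the $C^M(Q)$ norms of $b_k$ and $\psi_k$ are bounded uniformly in $k$, by Lemma 1. We use the interpolation inequality

$$\|h\|_{C^N}\le C\|h\|_{C^0}^{1-N/M}\|h\|_{C^M}^{N/M},\qquad M=8N .$$

Call a *product* any function obtained by multiplying the real or imaginary part of $b_k$ by the real or imaginary part of $b_k$ or $\psi_k$. Since $|b_k|\le\tau_k^{1/2}$ and each product is bounded by $\tau_k$, we obtain

$$\|b_k\|_{C^N}=O(\tau_k^{1/3}),\qquad \|\text{product}\|_{C^N}=O\big(\tau_k^{1-1/(8N)}\big).\tag{D2}$$

Introduce a magnified variable $t\in\mathbb R^w$ by

$$q=q^{(k)}+t/\Lambda_k,\qquad\Lambda_k=\tau_k^{-1/(4N)} .$$

By a *$t$-jet* we mean a Taylor polynomial of order $N$ at $t=0$. By (D2), the nonconstant terms in the $t$-jet of a product divided by $\tau_k$ are $O(\tau_k^{1/(8N)})$. Along a subsequence all these jets therefore converge to constants. In particular,

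$$\bar\psi_kb_k/\tau_k\to c_1,\qquad|b_k|^2/\tau_k\to c_2,\qquad|c_1|+c_2=1 .$$

**3) Perturbing this harmonic.** For $\xi\in\mathbb C$, put $g=\xi e^{\mathrm ik\theta}+\bar\xi e^{-\mathrm ik\theta}$ in (C2). By Taylor's formula with integral remainder, the $k$-th coefficients of the solution are

$$\tilde b_k=b_k(q)+K_k(q,\xi)\xi,\qquad\tilde\psi_k=\psi_k(q)+K_k'(q,\xi)\xi .$$

Here $K_k$ and $K_k'$ are real-linear maps of $\mathbb C$. Their derivatives of any fixed order on $Q\times\{0\}$ are bounded uniformly in $k$.

Fourier coefficients tend to zero uniformly on compact subsets of $W$. The second part of Lemma 1 thus gives

$$K_k(q^{(k)},0)\to\kappa=\langle\varphi\cdot x\rangle>0,\qquad K_k'(q^{(k)},0)\to\kappa'=\langle v^0\rangle>0,$$

where the averages are taken at $q^*$.

Now, instead of prescribing $g$, add $\Pi_k^\lambda$ to the survivorship operator, where

$$\lambda=\zeta\mu(t)=\Lambda_k\,\zeta\,\mu(q-q^{(k)}).$$

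The constant $\zeta\in\mathbb C$ will be chosen below. This amounts to moving the base point to $q^{(k)}$ and replacing each $\alpha_j$ by a generalized schedule. The cycle at $q^{(k)}$ is unchanged, because $\lambda=0$ there. The added term acts as the forcing above with $\xi=-\lambda\tilde b_k$, so

$$\tilde b_k=(1+K_k\lambda)^{-1}b_k,\qquad\tilde\psi_k=\psi_k-K_k'\lambda\tilde b_k .\tag{D3}$$

**4) The old observables are almost unchanged.** The equation $\xi+\lambda(b_k+K_k\xi)=0$ has the identity as its $\xi$-derivative at $t=0$. Implicit differentiation shows that the $t$-jet of $\xi$ is bounded uniformly in $k$. Then (D2), (D3) and $\xi=-\lambda\tilde b_k$ show that this jet is $O(\tau_k^{1/3})$.

In the variable $q$, the Taylor coefficients of $\xi$ up to order $N$ are consequently

$$O(\Lambda_k^N\tau_k^{1/3})=O(\tau_k^{1/12}).$$

By Lemma 1, the Taylor polynomials of order $N$ at $q^{(k)}$ of the perturbed old observables converge to those of the unperturbed ones at $q^*$.

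**5) A new observable.** Since the $t$-jet of $\xi$ tends to zero and $\Lambda_k\to\infty$, the $t$-jets of $K_k$ and $K_k'$ tend to the constants $\kappa$ and $\kappa'$. By (D3), $\overline{\tilde\psi_k}\,\tilde b_k$ is a linear combination of the products, with coefficients that are smooth functions of $\lambda,K_k,K_k'$. Hence, in the sense of $t$-jets,

$$\frac{\overline{\tilde\psi_k}\,\tilde b_k}{\tau_k}\ \longrightarrow\ \frac{c_1}{1+\kappa\lambda}-\frac{c_2\kappa'\bar\lambda}{|1+\kappa\lambda|^2}.$$

The part of degree $r$ on the right is

$$\Gamma(\lambda)=c_1(-\kappa)^r\lambda^r-c_2\kappa'(-\kappa)^{r-1}\sum_{d=1}^r\bar\lambda^{\,d}\lambda^{r-d}.$$

This is not identically zero, because $c_1$ and $c_2$ do not both vanish. The constants in $\Gamma$ do not depend on $\zeta$. Choose $\zeta$ with $\Gamma(\zeta)\ne0$, put $\vartheta=1/\Gamma(\zeta)$, and consider

$$\frac{\langle\tilde\psi\,\Pi_k^\vartheta\tilde b\rangle}{2\tau_k\Lambda_k^r}=\frac{\operatorname{Re}\big(\vartheta\,\overline{\tilde\psi_k}\,\tilde b_k\big)}{\tau_k\Lambda_k^r}.$$

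In the variable $q-q^{(k)}$, its terms of degree $d<r$ are $O(\Lambda_k^{d-r})$, and its term of degree $r$ tends to $\mu^r$. So its Taylor polynomial of order $r$ tends to $\mu^r\notin E_r(q^*)$.

Fix a large $k$. By step 4, the old observables still give at least the former dimension at every order up to $N$. The new observable increases the dimension at order $r$.

The operator $\Pi_k^\vartheta$ annihilates constants. Lemma 3, with $i_0=1$, therefore replaces all the generalized schedules by sequences of the permitted kinds, without lowering these dimensions. The resulting configuration contradicts maximality. This proves (D1).

**6) Conclusion.** If $E_0=\{0\}$, then $E_0(q)=\{0\}$ throughout $Q$. All observables would vanish on $Q$, contrary to (D1) for $r=1$. So $E_0=\mathbb R$.

Powers of linear forms span the homogeneous polynomials of each degree, and truncation maps $E_r$ onto $E_{r-1}$. By (D1) and induction, $E_N$ contains all polynomials of degree at most $N$.

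Choose finitely many $\beta$ whose observables give a basis of $E_N$. Take $m_1$ beyond their supports and those of $\varphi$ and $l$. By Lemma 3, replace the $\alpha_j$ by sequences supported in $m_1<i\le m_2$, for some $m_2$. Then perturb $l$ and $\varphi$ slightly so that (i) holds. The stable cycle persists, and the chosen Taylor polynomials remain a basis.

Finally, the factor $T/(v\cdot x)$ in (C3) is smooth and positive, so multiplication by it is invertible on Taylor polynomials of order $N$. This gives (ii). ∎
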